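\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Matrix-Free Method with the BFGS Update and the Deterministic Proximal Complexity of High-Dimensional Regularized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To minimize $\frac12\|Ax-b\|^2+g(x)$, the alternating direction method of multipliers (ADMM) solves one linear system and takes one proximal step on $g$ per iteration. Gu and Yamashita replaced the linear system by a BFGS step. We ask how many additional proximal steps it must cost to give up the linear solves. Let $\lambda_i$ be the eigenvalues of $A^\top A$, let $R$ be a known bound on the norm of a minimizer, and put
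\[
\Gamma=\inf_{\beta>0}\Big\{\sum\nolimits_i\log_+(\lambda_i/\beta)+R\sqrt{\beta/\eps}\Big\}.
\]
We give a deterministic method that finds an $\eps$-optimal point, for every closed proper convex $g$, with $O(1+\Gamma)$ proximal steps and products with $A$ and $A^\top$. It combines the BFGS update with cutting planes, needs no information on the spectrum, and also covers smooth nonquadratic losses. Conversely, fix any $A$ for which at least $\Gamma$ of the $\lambda_i$ are at most $\eps/R^2$. Then every deterministic method needs $\Omega(\Gamma)$ proximal steps for some $g$, even if it knows $A$ completely. For each such matrix, exact linear solves can therefore save only a constant factor in the worst case over $g$. The bounds count proximal steps and products only. They exclude auxiliary computations, such as the Gaussian centroids used by the method.
\end{abstract}

\section{Introduction}\label{sec:intro}

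The subject of this paper is the regularized least squares problem
\begin{equation}\label{eq:prob}
\mbox{minimize}\quad F(x):=\tfrac12\|Ax-b\|^2+g(x),\qquad x\in\R^n,
\end{equation}
with $A\in\R^{m\times n}$, $b\in\R^m$ and a closed proper convex function $g$. We regard $g$ as accessible through \emph{proximal steps}. For a chosen $q\in\R^n$ and $\tau>0$, such a step returns
\[
y=\prox_{\tau g}(q):=\argmin_{x}\big\{\tau g(x)+\tfrac12\|x-q\|^2\big\}\quad\mbox{and the value } g(y).
\]

Let $\beta>0$ be a penalty parameter and let $M=A^\top A+\beta I$. With a multiplier $u$, several versions of ADMM for \eqref{eq:prob} take the form
\begin{equation}\label{eq:admm}
\left\{
\begin{aligned}
x^{t+1}&=x^t+B_t^{-1}\big(A^\top b+u^t+\beta y^t-Mx^t\big),\\
y^{t+1}&=\prox_{g/\beta}(x^{t+1}-u^t/\beta),\\
u^{t+1}&=u^t-\beta(x^{t+1}-y^{t+1}).
\end{aligned}\right.
\end{equation}
The choice $B_t=M$ is the classical ADMM \cite{GaM,GlM}, which needs linear solves with $M$. A large multiple of the identity gives a linearized ADMM \cite{FPST}, which needs only products with $A$ and $A^\top$ but ignores the curvature. Gu and Yamashita \cite{GY} generated $B_t$ by the BFGS update, aiming at the iteration count of the first method without its linear solves. They proved convergence when the update is stopped or damped, and they observed good performance on Lasso problems. They did not give a rate.

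Their work raises two questions. How few proximal steps suffice for a method that learns $A$ from products? Could a method that has factorized $A$ do with fewer?

Suppose that \eqref{eq:prob} has a minimizer of norm at most $R$, and that we want a point with $F(x)-F^*\le\eps$, where $F^*$ is the optimal value. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $A^\top A$, and define
\begin{equation}\label{eq:gamma}
\HH(\beta)=\sum_{i=1}^n\log_+\frac{\lambda_i}{\beta},\qquad
\Gamma=\inf_{\beta>0}\Big\{\HH(\beta)+R\sqrt{\beta/\eps}\Big\}.
\end{equation}
Let $n_0$ be the number of indices $i$ with $\lambda_i\le\eps/R^2$. Note that $n_0\ge n-m$.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(i)] There are an absolute constant $C$ and a deterministic method with the following property. Given $b$, $R$ and $\eps$, the method finds an $\eps$-optimal point of every problem \eqref{eq:prob} that has a minimizer of norm at most $R$. It accesses $g$ and $A$ only through proximal steps and products with $A$ and $A^\top$, and it uses at most $C(1+\Gamma)$ of each.
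\item[(ii)] Fix any $A$, $b$, $R$ and $\eps$. Consider a deterministic method that knows these data and accesses $g$ through at most $N$ proximal steps. If it finds an $\eps$-optimal point for every $g$ whose domain lies in the ball of radius $R$, then $N\ge\frac1{40}\min\{\Gamma,n_0\}$.
\end{itemize}
\end{theorem}

Thus, for each individual matrix with $n_0\ge\Gamma$, the deterministic worst-case number of proximal steps is $\Theta(1+\Gamma)$, whether $A$ is known or only available through products. Part (ii) applies to \eqref{eq:admm} with any penalty parameters and any matrices $B_t$ computed deterministically from $A$, $b$ and the past iterates. Some condition like $n_0\ge\Gamma$ is necessary: if $A^\top A=I$, one proximal step solves the problem.

The choice $\beta=\lambda_1$ gives $\Gamma\le R\sqrt{\lambda_1/\eps}$, the bound of accelerated proximal gradient methods \cite{BT}. The choice $\beta=\max\{\lambda_{r+1},\eps/R^2\}$ gives, for every $0\le r<n$,
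\begin{equation}\label{eq:outlier}
\Gamma\le 1+r\log_+\frac{\lambda_1R^2}{\eps}+R\sqrt{\frac{\lambda_{r+1}}{\eps}} .
\end{equation}
So large eigenvalues are paid for additively, as in the conjugate gradient method \cite{AL}, although $g$ is an arbitrary nonsmooth convex function. Since $\log_+t\le t$, we always have $\Gamma\le2(\|A\|_F^2R^2/\eps)^{1/3}$. If $\lambda_i\le\lambda_1i^{-a}$ with $a>0$, then $\HH(\lambda_1r^{-a})\le ar$, and so
\[
\Gamma\le(1+a)\big\lceil(\lambda_1R^2/\eps)^{1/(2+a)}\big\rceil .
\]
Finally, $\Gamma\le\log\det(M/\beta)+\sqrt{\beta R^2/\eps}$ for every $\beta$. In comparison, the standard guarantee for the classical ADMM with penalty $\beta$ contains the term $\beta R^2/\eps$ \cite{HY}.

Spectral decay has been exploited for \eqref{eq:prob} in several ways. NysADMM and its generalizations \cite{ZFU,GeNI} use a low-rank preconditioner to make the linear solves cheap, and keep the outer rate of ADMM. Proximal quasi-Newton methods work in a metric that is diagonal plus rank $r$. Becker, Fadili and Ochs \cite{BFO} reduced a proximal step in such a metric to an $r$-dimensional root-finding problem. Solving it anew by cutting planes in each outer iteration leads to the product of the last two terms of \eqref{eq:outlier}, instead of their sum. Recent work \cite{KOS,Lo,Ou} improves the classical rates for matrix games and for minimization over $\ell_p$ balls, partly by learning the matrix from products. There the feasible set is known, and auxiliary problems over it are not counted. Here every access to $g$ is counted. Woodworth and Srebro \cite{WS} proved lower bounds for proximal oracles in which all terms of the objective are chosen by the adversary. In Theorem \ref{thm:main}(ii) the quadratic term is prescribed and known.

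The contributions of this paper are the following.
\begin{itemize}
\item[1.] We construct a multiplier method in which each iteration decreases a dual function, doubles the determinant of a BFGS matrix, or removes a fixed fraction of the Gaussian measure of a polyhedron. The matrix and the polyhedron are kept when the target accuracy is reduced. This is why $\HH(\beta)$ is paid only once and no further logarithm appears.
\item[2.] We turn a bisection adversary into a function $g$ that resists proximal steps with arbitrary centers and step sizes. This gives the matching lower bound.
\end{itemize}

Several ingredients are known. The dual smoothing is Nesterov's \cite{Ne}. The alternative between a large gradient, which gives descent, and a small one, which gives a good cut, underlies linear coupling \cite{AO}. Cuts through a centroid go back to Levin and Newman (see \cite{NY}), and Gaussian-weighted centroids were used in \cite{BKLLS}. Bubeck and Lee \cite{BL} combined cutting-plane centers with gradient and BFGS steps. The trace and determinant analysis of BFGS follows \cite{BN}, and failed steps are charged to the learning of a matrix in \cite{KOS}. The bisection adversary adapts that of Nemirovski and Yudin \cite{NY}.

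Section \ref{sec:upper} presents the method and proves Theorem \ref{thm:main}(i). Section \ref{sec:lower} proves part (ii), and Section \ref{sec:concl} concludes. Two estimates on Gaussian measures are proved in the appendix.

\medskip
\noindent\textbf{Notations:} The norm $\|\cdot\|$ is Euclidean, balls are centered at the origin, and $\|s\|_B^2=s^\top Bs$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. Logarithms are natural unless a base is shown, and $\log_+t=\log\max\{1,t\}$. The conjugate of $\phi$ is $\phi^*$. For $X\succeq0$ we write
\[
L(X)=\log\det(I+X),\qquad D(X)=\tr\big(X(I+X)^{-1}\big).
\]
Both functions are monotone in $X$, and $D(X)\le L(X)$.

\section{A multiplier method with the BFGS update and its complexity analysis}\label{sec:upper}

In this section we treat the more general objective
\begin{equation}\label{eq:gen}
F(x)=\phi(Ax)+g(x),
\end{equation}
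where $\phi:\R^m\to\R$ is a known convex function with a $1$-Lipschitz gradient. Problem \eqref{eq:prob} is the case $\phi(v)=\frac12\|v-b\|^2$, and the logistic loss is another example. We fix a minimizer $x^*$ with $\|x^*\|\le R$ and put $p^*=\nabla\phi(Ax^*)$.

\subsection{Construction of the dual functions and the primal points}

For $\mu>0$ and a multiplier $p\in\R^m$, let
\[
\psi_\mu(p)=\max_y\Big\{-\ip{p}{Ay}-g(y)-\frac\mu2\|y\|^2\Big\},\qquad h_\mu(p)=\phi^*(p)+\psi_\mu(p).
\]
The maximizer is $y_\mu(p)=\prox_{g/\mu}(-A^\top p/\mu)$. The function $\psi_\mu$ is convex and differentiable, with $\nabla\psi_\mu(p)=-Ay_\mu(p)$. By an \emph{evaluation} we mean the computation of $y_\mu(p)$, $\psi_\mu(p)$ and $\nabla\psi_\mu(p)$. It costs one product with $A^\top$, one proximal step and one product with $A$.

\begin{lemma}\label{lem:dual}
For all $\mu>0$ and $p,p'\in\R^m$,
\begin{itemize}
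\item[(i)] $h_\mu(p)+F^*\ge-\mu R^2/2$;
\item[(ii)] $h_{\mu/4}(p)+F^*\le7\,(h_\mu(p)+F^*)+6\mu R^2$;
\item[(iii)] $\ip{\nabla\psi_\mu(p')-\nabla\psi_\mu(p)}{p'-p}\ge\mu\|y_\mu(p')-y_\mu(p)\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), take $y=x^*$ in the definition of $\psi_\mu$ and use $\phi^*(p)\ge\ip{p}{Ax^*}-\phi(Ax^*)$.

The formula $\psi_\mu(p)=\min_v\{g^*(v)+\|v+A^\top p\|^2/(2\mu)\}$ shows that $\psi_\mu(p)$ is a concave function of $1/\mu$. Since $\frac1\mu=\frac67\cdot\frac1{2\mu}+\frac17\cdot\frac4\mu$, we get $\psi_{\mu/4}\le7\psi_\mu-6\psi_{2\mu}$. Together with (i) for $2\mu$, this gives (ii).

Statement (iii) follows from $-A^\top p-\mu y_\mu(p)\in\partial g(y_\mu(p))$ and the monotonicity of $\partial g$.
\end{proof}

Let $y^1,y^2,\dots$ be the points returned by all evaluations made so far. After each evaluation we recompute
\begin{equation}\label{eq:U}
U=\min\Big\{\phi\Big(\sum_i\alpha_iAy^i\Big)+\sum_i\alpha_ig(y^i)\ \Big|\ \alpha\ge0,\ \sum_i\alpha_i=1\Big\}.
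\end{equation}
With an optimal $\alpha$, we set $\bar x=\sum_i\alpha_iy^i$ and $\bar p=\nabla\phi(A\bar x)$. This uses stored data only, and $U$ never increases.

\begin{lemma}\label{lem:primal}
\begin{itemize}
\item[(i)] $F^*\le F(\bar x)\le U$ and $\|\bar p-p^*\|^2\le2(U-F^*)$.
\item[(ii)] If $\psi_\mu$ has been evaluated at $q$, then $\phi^*(\bar p)+\psi_\mu(q)+\ip{\nabla\psi_\mu(q)}{\bar p-q}\le-U$.
\end{itemize}
\end{lemma}
\begin{proof}
The convexity of $g$ gives $F(\bar x)\le U$. Since $-A^\top p^*\in\partial g(x^*)$ and $\nabla\phi$ is $1$-Lipschitz,
\[
F(\bar x)-F^*\ge\phi(A\bar x)-\phi(Ax^*)-\ip{p^*}{A\bar x-Ax^*}\ge\tfrac12\|\bar p-p^*\|^2 .
\]
For (ii), let $y=y_\mu(q)$. The left-hand side equals $\phi^*(\bar p)-\ip{\bar p}{Ay}-g(y)-\frac\mu2\|y\|^2$. The optimality of $\alpha$ in \eqref{eq:U} yields
\[
\ip{\bar p}{Ay}+g(y)\ge\ip{\bar p}{A\bar x}+\sum_i\alpha_ig(y^i)=\phi^*(\bar p)+U,
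\]
which proves the claim.
\end{proof}

\subsection{The method}

Let $P\subset\R^m$ be a polyhedron with nonempty interior. We call $z$ \emph{central} for $(o,\sigma,P)$ if every closed halfspace containing $z$ has probability at least $1/4$ under the Gaussian distribution $\mathcal N(o,\sigma^2I)$ conditioned on $P$. This distribution has a log-concave density. By Gr\"unbaum's inequality for such densities \cite[Lemma 5.12]{LV}, every halfspace containing the centroid has probability at least $1/e$. Hence the centroid is central, and it is our default choice.

The method has one parameter $k\ge1$, which we remove at the end of the section. For $j=0,1,\dots$ put
\begin{equation}\label{eq:par}
\eps_j=4^j\eps,\quad \mu_j=\frac{\eps_j}{R^2},\quad k_j=\max\{1,2^{-j/2}k\},\quad \gamma_j=2^{-11}k_j^2,\quad \sigma_j^2=\frac{\eps_j}{k_j}.
\end{equation}
We abbreviate $\psi_j=\psi_{\mu_j}$ and $h_j=h_{\mu_j}$. For the current multiplier $p$, \emph{test $j$} is the inequality
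\begin{equation}\label{eq:test}
U+h_j(p)\le\eps_j/2 .
\end{equation}

\medskip
\hrule\smallskip
\noindent\textbf{Multiplier method with cuts and the BFGS update (CUT-BFGS)}
\smallskip\hrule
\begin{description}
\item[Input:] $R>0$, $\eps>0$ and $k\ge1$.
\item[Step 0.] Set $p=\nabla\phi(0)$, $B=I$ and $P=\R^m$. For $j=0,1,\dots$, evaluate $\psi_j$ at $p$, until test $j$ holds. Call this index $J$. Then run Steps 1--4, which form \emph{stage $j$}, for $j=J-1,J-2,\dots,0$.
\item[Step 1.] Set $o_j=\bar p$ and evaluate $\psi_j$ at $p$.
\item[Step 2.] Let $z$ be central for $(o_j,\sigma_j,P)$. Evaluate $\psi_j$ at $q=(1-1/k_j)p+z/k_j$, and then at
\[
p^+=\argmin_u\big\{\phi^*(u)+\ip{\nabla\psi_j(q)}{u}+2\gamma_j\|u-q\|_B^2\big\}.
\]
Put $s=p^+-q$ and $l=(\nabla\psi_j(p^+)-\nabla\psi_j(q))/\gamma_j$.
\item[Step 3.] If test $j$ holds, change the right-hand side of every cut \eqref{eq:cut} made in this stage from $0$ to $4$, and end the stage.
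\item[Step 4.] Otherwise perform the first applicable action below, and return to Step 2.
\begin{itemize}
\item[(a)] \emph{Descent.} If $h_j(p^+)\le h_j(p)-\eps_j/(4k_j)$, replace $p$ by $p^+$.
\item[(b)] \emph{BFGS update.} If $l^\top s>2s^\top Bs$, replace $B$ by
\[
B+\frac{ll^\top}{l^\top s}-\frac{Bss^\top B}{s^\top Bs}.
\]
\item[(c)] \emph{Cut.} Let $G=-4\gamma_jBs$, and define
\begin{gather*}
\ell(u)=\phi^*(p^+)+\psi_j(q)+\ip{\nabla\psi_j(q)}{s}+\ip{G}{u-p^+},\\
\kappa=\ell(z)-h_j(p)+\eps_j/2,\qquad c=G/\kappa .
\end{gather*}
Add to the description of $P$ the inequality
\begin{equation}\label{eq:cut}
\ip{c}{u-z}\le0 .
\end{equation}
\end{itemize}
\item[Output:] $\bar x$.
\end{description}
\hrule
\medskip

An \emph{iteration} is one execution of Step 2 together with the action that follows it. Lemma \ref{lem:cut} below shows that $\kappa>0$ and that $P$ keeps a nonempty interior, so the method is well defined. Until Theorem \ref{thm:fixed} is proved, we fix
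\begin{equation}\label{eq:beta}
\beta=2^{-13}k^2\eps/R^2,\qquad \HH=\HH(\beta),\qquad K=\sum_{j=0}^{J-1}k_j .
\end{equation}

\begin{lemma}\label{lem:stage}
\begin{itemize}
\item[(i)] $J\le\HH+2k$ and $K\le\HH+6k$.
\item[(ii)] If test $j$ holds, then $U-F^*\le\eps_j$ and $h_j(p)+F^*\le\eps_j/2$.
\item[(iii)] Stage $j$ contains at most $154k_j$ descents. Any two values taken by $\bar p$ during this stage have squared distance at most $32k_j\sigma_j^2$.
\end{itemize}
\end{lemma}
\begin{proof}
In Step 0 let $y=y_{\mu_j}(p)$. Since $p=\nabla\phi(0)$, we have $\phi^*(p)=-\phi(0)$, and
\[
U+h_j(p)\le F(y)+h_j(p)=\phi(Ay)-\phi(0)-\ip{p}{Ay}-\frac{\mu_j}2\|y\|^2\le\frac{\lambda_1-\mu_j}2\|y\|^2 .
\]
So the test holds once $4^j\ge\lambda_1R^2/\eps$. As $\lambda_1R^2/\eps\le k^2\lambda_1/\beta$, we get $J\le1+\log_2k+\HH\le\HH+2k$. Moreover $K\le J+k/(1-2^{-1/2})\le\HH+6k$.

Statement (ii) follows from Lemma \ref{lem:dual}(i) and $U\ge F^*$.

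Stage $j$ starts after test $j+1$ has held. By (ii) and Lemma \ref{lem:dual}(ii), at that moment
\[
h_j(p)+F^*\le\tfrac72\eps_{j+1}+6\eps_{j+1}=38\eps_j .
\]
This quantity never falls below $-\eps_j/2$, and each descent reduces it by at least $\eps_j/(4k_j)$. This gives the bound $154k_j$. Throughout the stage $U-F^*\le4\eps_j$, so $\|\bar p-p^*\|^2\le8\eps_j=8k_j\sigma_j^2$ by Lemma \ref{lem:primal}(i). The triangle inequality completes the proof.
\end{proof}

We do not yet know that the stages end. We therefore fix an arbitrary finite initial part of the run that finishes with a completed iteration, say in stage $j_0$. All counts below refer to this part, and the end of stage $j_0$ means the end of this part.

\subsection{Property of the matrix $B$ generated by the BFGS update}

We use the following comparison twice: first between the BFGS pairs and $A$, and then between the cuts and the BFGS pairs.

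\begin{lemma}\label{lem:mat}
For $X,Y\succeq0$,
\[
L(X)\le L(Y)+\tr\big((I+Y)^{-1}X\big),\qquad D(X)\le D(Y)+\tr\big((I+Y)^{-1}X\big).
\]
\end{lemma}
\begin{proof}
By monotonicity it suffices to bound $L(X+Y)$ and $D(X+Y)$. The first bound is the tangent inequality for the concave function $\log\det$. The second follows from $(I+X+Y)^{-1}\preceq(I+Y)^{-1}$.
\end{proof}

Let $N_B$ be the number of BFGS updates. Let $Z_j$ be the sum of the matrices $ll^\top/l^\top s$ over all updates made up to the end of stage $j$, that is, in the stages $i\ge j$.

\begin{lemma}\label{lem:bfgs}
Up to the end of stage $j$ we have $0\prec B\preceq I+Z_j$. Moreover,
\[
N_B\le3\HH,\qquad L(Z_{j_0})\le2\HH,\qquad \sum_{j_0<j<J}D(Z_j)\le3\HH .
\]
\end{lemma}
\begin{proof}
An update has $l^\top s>0$, so it preserves positive definiteness. It increases $B$ by at most $ll^\top/l^\top s$, which proves the first claim. It also multiplies $\det B$ by $l^\top s/s^\top Bs>2$. Hence
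\begin{equation}\label{eq:det}
N_B\log2\le L(Z_{j_0}).
\end{equation}

Consider an update in stage $i$, and let $\Delta=y_{\mu_i}(p^+)-y_{\mu_i}(q)$. Then $l=-A\Delta/\gamma_i$, and $l^\top s\ge\mu_i\|\Delta\|^2/\gamma_i$ by Lemma \ref{lem:dual}(iii). Therefore
\[
\frac{ll^\top}{l^\top s}=Avv^\top A^\top\quad\mbox{for some $v$ with}\quad\|v\|^2\le\frac1{\mu_i\gamma_i}\le\frac1{4\cdot2^i\beta},
\]
where the last inequality uses $k_i^2\ge2^{-i}k^2$.

Define $Y_j\succeq0$ by applying the function $t\mapsto\max\{0,t/(2^j\beta)-1\}$ to the eigenvalues of $AA^\top$. Then $A^\top(I+Y_j)^{-1}A\preceq2^j\beta I$. So an update in stage $i$ satisfies
\begin{equation}\label{eq:contrib}
\frac{l^\top(I+Y_j)^{-1}l}{l^\top s}\le\frac{2^{j-i}}4 .
\end{equation}
Since $L(Y_0)=\HH$, Lemma \ref{lem:mat} and \eqref{eq:contrib} give $L(Z_{j_0})\le\HH+N_B/4$. With \eqref{eq:det} we obtain $N_B\le3\HH$, and then $L(Z_{j_0})\le2\HH$.

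Finally, $D(Y_j)$ is at most the number of eigenvalues of $A^\top A$ above $2^j\beta$, so $\sum_{j\ge1}D(Y_j)\le\HH/\log2$. The right-hand side of \eqref{eq:contrib} sums to at most $1/2$ over $j\le i$. Lemma \ref{lem:mat} now yields
\[
\sum_{j_0<j<J}D(Z_j)\le\frac{\HH}{\log2}+\frac{N_B}2\le3\HH.\qedhere
\]
\end{proof}

\subsection{Property of the cuts}

We say that a point $w$ is \emph{deep} in $P$ if it satisfies each inequality in the description of $P$ with slack at least $1$.

\begin{lemma}\label{lem:cut}
\begin{itemize}
\item[(i)] A cut made in stage $j$ satisfies $\kappa>\eps_j/4$ and $\sigma_j^2\,c^\top B^{-1}c\le2^{-8}$.
\item[(ii)] At the beginning of each stage, and immediately after each cut, the current point $\bar p$ is deep in $P$. In particular, every cut has $c\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
The optimality of $p^+$ means that $G-\nabla\psi_j(q)\in\partial\phi^*(p^+)$. Hence
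\begin{equation}\label{eq:minor}
\ell(u)\le\phi^*(u)+\psi_j(q)+\ip{\nabla\psi_j(q)}{u-q}\le h_j(u)\quad\mbox{for all }u .
\end{equation}
By convexity, $\psi_j(p^+)\le\psi_j(q)+\ip{\nabla\psi_j(q)}{s}+\gamma_jl^\top s$. Since (b) does not apply,
\[
h_j(p^+)\le\ell(p^+)+2\gamma_j\|s\|_B^2=\ell(q)-\frac{G^\top B^{-1}G}{8\gamma_j}.
\]
Since (a) does not apply, $h_j(p^+)>h_j(p)-\eps_j/(4k_j)$. Also $\ell(q)\le(1-1/k_j)h_j(p)+\ell(z)/k_j$ by \eqref{eq:minor}. These three inequalities give
\[
0\le\frac{G^\top B^{-1}G}{8\gamma_j}<\frac{\kappa-\eps_j/4}{k_j}.
\]
Thus $\kappa>\eps_j/4$. Because $(\kappa-\eps_j/4)/\kappa^2\le1/\eps_j$, we also get $\sigma_j^2\,c^\top B^{-1}c\le8\gamma_j/k_j^2=2^{-8}$.

For (ii), keep the quantities $p,z,c,\kappa$ of this cut. Let $\bar p$ and $U$ be the values at the time of the cut or at any later time. By \eqref{eq:minor} and Lemma \ref{lem:primal}(ii), $\ell(\bar p)\le-U$. Therefore
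\begin{equation}\label{eq:slack}
\ip{c}{\bar p-z}=\frac{\ell(\bar p)-\ell(z)}{\kappa}\le-1+\frac{\eps_j/2-U-h_j(p)}{\kappa}.
\end{equation}
When this cut or a later cut of the same stage is made, test $j$ has just failed. Since the value of $h_j$ at the current multiplier does not increase within the stage, the last fraction in \eqref{eq:slack} is then negative. So the slack in \eqref{eq:cut} is at least $1$.

At all later times, $U\ge F^*$ and Lemma \ref{lem:dual}(i) bound the numerator of that fraction by $\eps_j$. So $\ip{c}{\bar p-z}\le3$, and the slack is at least $1$ once the right-hand side has been changed to $4$.
\end{proof}

We measure a polyhedron by
\[
V(o,\sigma,P)=-\log\Pr(o+\sigma\xi\in P),\qquad \xi\sim\mathcal N(0,I).
\]
The first part of the next lemma bounds this potential. The second part bounds how much of it can be lost between two stages. It is essential that the second bound involves $D$ and not $L$.

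\begin{lemma}\label{lem:gauss}
Let $P=\{u\mid\ip{c_i}{u}\le d_i\mbox{ for all }i\}$, let $w$ be deep in $P$, and put $\Sigma=\sigma^2\sum_ic_ic_i^\top$.
\begin{itemize}
\item[(i)] $V(o,\sigma,P)\le\|o-w\|^2/\sigma^2+3L(\Sigma)$.
\item[(ii)] Let $P'$ be obtained by increasing each $d_i$ by at most $4$, and let $\sigma/4\le\sigma'\le\sigma$. Then
\[
V(o,\sigma,P)-V(o',\sigma',P')\le\frac{\|o-w\|^2+\|o'-w\|^2}{\sigma^2}+16D(\Sigma).
\]
\end{itemize}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\subsection{Complexity of the method}

\begin{theorem}\label{thm:fixed}
Suppose that \eqref{eq:gen} has a minimizer of norm at most $R$. For every $k\ge1$, CUT-BFGS returns $\bar x$ with $F(\bar x)-F^*\le\eps$ after at most $7000\,(\HH(\beta)+k)$ evaluations, where $\beta=2^{-13}k^2\eps/R^2$.
\end{theorem}
\begin{proof}
Let $N_c$ be the number of cuts in the part of the run fixed above. Let $P_j$ be the polyhedron at the end of stage $j$ before the change in Step 3, and let $P_j'$ be the polyhedron after it. Let $\Sigma_j=\sigma_j^2\sum cc^\top$, where the sum is over the cuts of the stages $i\ge j$.

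Let $w_j$ be the value of $\bar p$ at the last cut of stage $j$, or $w_j=o_j$ if that stage has no cut. By Lemma \ref{lem:cut}(ii), $w_j$ is deep in $P_j$. The points $w_j$ and $o_j$, and also $o_{j-1}$ when $j>j_0$, are values taken by $\bar p$ during stage $j$. Their squared distances are thus at most $32k_j\sigma_j^2$. By \eqref{eq:par}, $\sigma_j/4\le\sigma_{j-1}\le\sigma_j/2$.

Each cut passes through a central point, so it increases $V(o_j,\sigma_j,P)$ by at least $\log(4/3)>1/4$. The potential is zero at the start of stage $J-1$. Summing over the stages and applying Lemma \ref{lem:gauss}, we obtain
\begin{align}
\frac{N_c}4&\le V(o_{j_0},\sigma_{j_0},P_{j_0})+\sum_{j_0<j<J}\big[V(o_j,\sigma_j,P_j)-V(o_{j-1},\sigma_{j-1},P_j')\big]\nonumber\\
&\le64K+3L(\Sigma_{j_0})+16\sum_{j_0<j<J}D(\Sigma_j).\label{eq:count}
\end{align}

Consider a cut made in stage $i\ge j$. At that time $B\preceq I+Z_j$, so Lemma \ref{lem:cut}(i) gives
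\[
\sigma_j^2\,c^\top(I+Z_j)^{-1}c\le2^{-8}\sigma_j^2/\sigma_i^2\le2^{-8}4^{j-i}.
\]
Summing over the cuts and over $j$ yields
\[
\sum_{j_0\le j<J}\tr\big((I+Z_j)^{-1}\Sigma_j\big)\le\frac43\cdot2^{-8}N_c=\frac{N_c}{192}.
\]
We apply Lemma \ref{lem:mat} with $X=\Sigma_j$ and $Y=Z_j$ to each term of \eqref{eq:count}, and then Lemma \ref{lem:bfgs}. The result is
\[
\frac{N_c}4\le64K+6\HH+48\HH+\frac{N_c}{12},\qquad\mbox{that is,}\qquad N_c\le384K+324\HH .
\]

There are also at most $154K$ descents, $3\HH$ BFGS updates and $J$ iterations that end a stage. So the fixed part of the run has at most $J+538K+327\HH$ iterations. As this part was arbitrary, the method terminates within the same bound.

Step 0 makes $J+1$ evaluations, Step 1 makes one per stage, and each iteration makes two. By Lemma \ref{lem:stage}(i), the total is at most
\[
1+4J+1076K+654\HH\le7000\,(\HH+k).
\]
At termination test $0$ holds, so $F(\bar x)-F^*\le U-F^*\le\eps$ by Lemma \ref{lem:stage}(ii).
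\end{proof}

The next corollary contains Theorem \ref{thm:main}(i).

\begin{corollary}\label{cor:upper}
Under the assumption of Theorem \ref{thm:fixed}, run CUT-BFGS with $k=1,2,4,\dots$, abandoning each run that has not terminated within $14000k$ evaluations. This procedure returns an $\eps$-optimal point after $O(1+\Gamma)$ evaluations.
\end{corollary}
\begin{proof}
Every run that terminates returns an $\eps$-optimal point. Suppose that $k>91\Gamma$. Then some $\beta'$ satisfies $\HH(\beta')+R\sqrt{\beta'/\eps}\le k/91$. Since $91^2>2^{13}$, the number $\beta$ in \eqref{eq:beta} is at least $\beta'$. Hence $\HH(\beta)\le k$, and this run is not abandoned. The first such $k$ is at most $\max\{1,182\Gamma\}$, and the budgets of the runs form a geometric series.
\end{proof}

\begin{remark}
Suppose that $F(x)-F^*\ge\frac\alpha2\operatorname{dist}(x,X^*)^2$ for all $x$, where $X^*$ is the solution set and $\alpha>0$ is known. Taking $\eps=\alpha R^2/8$ and moving the origin to $\bar x$ halves the bound $R$. Restarting therefore gives linear convergence, at a cost of $O(1+\inf_\beta\{\HH(\beta)+\sqrt{\beta/\alpha}\})$ evaluations per halving.
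\end{remark}

\begin{remark}
For problem \eqref{eq:prob}, the auxiliary work after $N$ evaluations consists of linear algebra on $O(N)$ stored vectors and of problems of dimension $O(N)$. Indeed, \eqref{eq:U} is a quadratic program, Step 2 solves a linear system whose matrix is a low-rank change of a multiple of $I$, and the centroid lies in $o_j$ plus the span of the vectors $c$. Since $1/4<1/e$, an approximate centroid is enough, and it can be obtained by sampling as in \cite{BV,LV}. We do not analyze the arithmetic cost, and we have not optimized the constants.
\end{remark}

\section{A lower bound for methods that know the matrix}\label{sec:lower}

In this section $A$ and $b$ are fixed and known to the method. We construct a function $g$ that is affine on a simplex and $+\infty$ elsewhere, so the hard instance is a convex quadratic program. Each proximal step will reveal at most one new vertex of the simplex. We first choose the coordinates of the vertices along the large eigenvalues, and then complete them along the small ones.

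Fix an integer $N\ge1$ and $\beta>0$ with $\HH(\beta)\ge3N$. Let $r$ be the number of eigenvalues above $\beta$, and put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$.

\subsection{Construction of resisting affine functions}

\begin{lemma}\label{lem:game}
There is a rule that receives points $p^1,\dots,p^N\in\R^r$ one at a time, answers $p^t$ with an affine function $\ell_t(u)=\ip{a^t}{u}-c_t$, and finally produces one more affine function $\ell_{N+1}(u)=\ip{a^{N+1}}{u}-c_{N+1}$. For every input, it has the following properties.
\begin{itemize}
\item[(i)] $\ell_{t'}(p^t)\le\ell_t(p^t)$ whenever $t<t'\le N+1$.
\item[(ii)] With $a^0=0$, the vectors $\delta^t=\Lambda^{-1/2}(a^t-a^{t-1})$ satisfy $\sum_{t=1}^{N+1}\delta^t(\delta^t)^\top\prec I$.
\item[(iii)] Every convex combination $(a,c)$ of $(a^1,c_1),\dots,(a^N,c_N)$ satisfies
\[
\tfrac12\|a\|^2+c\ge\tfrac12\|a^{N+1}\|^2+c_{N+1}+\frac{\beta}{450N}.
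\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $\eta=1/(6N)$ and $\alpha_t=2-(t-1)/N$. Before round $t$ the rule holds a center $\pi^t\in\R^r$, slopes $\rho_i^t\ge0$ for $i\le r$, and an affine function $\chi_t$ with gradient $-\pi^t$. Initially $\pi^1=0$, $\rho_i^1=\sqrt{\lambda_i}/5$ and $\chi_1=0$. Define
\[
\omega_t(u)=\max_{i\le r}\ \rho_i^t\big(|u_i-\pi_i^t|+\eta\rho_i^t\big),\qquad \Phi_t=\chi_t+\alpha_t\omega_t .
\]
Given $p^t$, choose an index $i$ that attains the maximum in $\omega_t(p^t)$, and a sign $\zeta\in\{-1,1\}$ with $\zeta(p_i^t-\pi_i^t)\ge0$. With $\rho=\rho_i^t$, set
\begin{align}
\ell_t(u)&=\chi_t(u)+\alpha_t\rho\,\big(\zeta(u_i-\pi_i^t)+\eta\rho\big),\label{eq:lt}\\
\chi_{t+1}(u)&=\chi_t(u)+2\eta\rho\,\big(\zeta(u_i-\pi_i^t)+3\eta\rho\big),\label{eq:chi}\\
\pi_i^{t+1}&=\pi_i^t-2\eta\zeta\rho.\nonumber
\end{align}
Set $\rho_i^{t+1}=\rho/4$ if $\rho/4>\sqrt\beta/5$, and $\rho_i^{t+1}=0$ otherwise. The other coordinates are unchanged. At the end put $\ell_{N+1}=\chi_{N+1}$.

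The slope of coordinate $i$ vanishes only after this coordinate has been chosen $\lceil\log_{16}(\lambda_i/\beta)\rceil$ times. These numbers sum to at least $\HH(\beta)/\log16\ge N$. So in every round some slope is positive, and the chosen slope satisfies $\rho^2>\beta/25$.

(i) For the chosen coordinate and every $u$,
\[
\rho_i^{t+1}\big(|u_i-\pi_i^{t+1}|+\eta\rho_i^{t+1}\big)\le\frac\rho4\Big(|u_i-\pi_i^t|+\frac94\eta\rho\Big)\le\rho\big(|u_i-\pi_i^t|+\eta\rho\big).
\]
Thus $\omega_{t+1}\le\omega_t$. By \eqref{eq:chi}, $\chi_{t+1}\le\chi_t+6\eta\omega_t=\chi_t+\omega_t/N$. Hence $\Phi_{t+1}\le\Phi_t$. Each $\ell_{t'}$, including $\ell_{N+1}$, lies below $\Phi_{t'}$. Therefore $\ell_{t'}(p^t)\le\Phi_t(p^t)=\ell_t(p^t)$ for $t'>t$.

(ii) Let $v^t$ be the vector with entry $\zeta\rho$ in the coordinate chosen in round $t$ and zeros elsewhere, and let $v^0=v^{N+1}=0$. Then $a^t=-\pi^t+\alpha_tv^t$ for $1\le t\le N+1$, and
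\[
a^t-a^{t-1}=\alpha_tv^t-(\alpha_{t-1}-2\eta)v^{t-1}.
\]
The coefficients of the nonzero vectors lie in $[0,2]$. The successive slopes chosen in coordinate $i$ are $\sqrt{\lambda_i}/5$ times $1,\frac14,\frac1{16},\dots$. Consequently
\[
\sum_t\delta^t(\delta^t)^\top\preceq16\,\Lambda^{-1/2}\Big(\sum_tv^t(v^t)^\top\Big)\Lambda^{-1/2}\preceq16\cdot\frac1{25}\cdot\frac{16}{15}\,I\prec I .
\]

(iii) Let $\pi=\pi^{N+1}$, and let $i,\zeta,\rho$ belong to round $t$. The later changes of the $i$th coordinate of the center have total size at most $2\eta\rho(\frac14+\frac1{16}+\cdots)=\frac23\eta\rho$. Hence
\[
-\tfrac83\eta\rho\le\zeta(\pi_i-\pi_i^t)\le-\tfrac43\eta\rho .
\]
The left inequality and \eqref{eq:chi} show that $\chi_t(\pi)$ is nondecreasing in $t$. The right inequality and \eqref{eq:lt} then give
\[
\ell_t(\pi)\le\chi_t(\pi)-\frac{\eta\rho^2}3\le\ell_{N+1}(\pi)-\frac\beta{450N}\qquad(t\le N).
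\]
For a convex combination $(a,c)$ it follows that
\[
\tfrac12\|a\|^2+c\ge-\tfrac12\|\pi\|^2-\big(\ip a\pi-c\big)\ge-\tfrac12\|\pi\|^2-\ell_{N+1}(\pi)+\frac\beta{450N}.
\]
Since $a^{N+1}=-\pi$, we have $\ell_{N+1}(\pi)=-\|\pi\|^2-c_{N+1}$, and (iii) follows.
\end{proof}

\subsection{Construction of the function $g$ and the lower bound}

\begin{theorem}\label{thm:lower}
Let $A$, $b$ and $R>0$ be given. Let $N\ge1$, $n\ge2N+2$ and $\HH(\beta)\ge3N$. For every deterministic method that knows these data and takes at most $N$ proximal steps, there is a closed proper convex $g$, with domain in the ball of radius $R$, such that the output $\hat x$ satisfies
\begin{equation}\label{eq:lower}
F(\hat x)-F^*\ge\Big(\frac{\beta}{450N(N+1)}-\frac{\lambda_{n-2N-1}}2\Big)R^2 .
\end{equation}
\end{theorem}
\begin{proof}
Adding a known linear function to $g$ only shifts the centers of the proximal steps, so we may assume $b=0$. By the scaling $g\mapsto\theta^2g(\cdot/\theta)$ we may assume $R^2=N+1$. We may also assume that the method takes exactly $N$ steps, and that $\lambda_{n-2N-1}\le\beta$, since otherwise \eqref{eq:lower} is trivial.

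Use an orthonormal eigenbasis of $A^\top A$, and identify $\R^r$ with the span of its first $r$ vectors. Let $\mathcal K$ be the span of its last $2N+2$ vectors. Then $\mathcal K\perp\R^r$.

\emph{The vertices.} We construct unit vectors $e^t\in\mathcal K$, vectors $d^t\in\R^n$, and linear maps
\[
T_t:\R^r\to\R^r\oplus\operatorname{span}\{e^1,\dots,e^t\},
\]
starting with the inclusion map $T_0$. Suppose that the $t$th proximal step has center $q^t$ and step size $\tau_t$. Give the point
\[
p^t=\Lambda^{-1/2}T_{t-1}^\top q^t/\tau_t
\]
to the rule of Lemma \ref{lem:game}, which returns $a^t$, $c_t$ and $\delta^t$. Choose a unit vector $e^t\in\mathcal K$ orthogonal to $e^1,\dots,e^{t-1}$ and to $q^1,\dots,q^t$. Define
\begin{gather*}
\nu_t=\sqrt{1-\|T_{t-1}\delta^t\|^2},\qquad d^t=T_{t-1}\delta^t+\nu_te^t,\qquad x^t=d^1+\dots+d^t,\\
T_tv=T_{t-1}v-\nu_t^{-1}\ip{T_{t-1}v}{T_{t-1}\delta^t}\,e^t .
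\end{gather*}
Let $g_t$ be affine on the simplex $\operatorname{conv}\{x^1,\dots,x^t\}$, with $g_t(x^i)=c_i$, and $+\infty$ elsewhere. We answer the step with $\prox_{\tau_tg_t}(q^t)$ and the value of $g_t$ there.

After the method has produced $\hat x$, we apply the same formulas once more for $t=N+1$, with $q^{N+1}=\hat x$ and the final function $\ell_{N+1}$. We set $g=g_{N+1}$. Each $e^t$ is subject to at most $2N+1$ linear conditions, so it exists.

Let us verify that $\nu_t>0$. Put $S_t=\sum_{i\le t}\delta^i(\delta^i)^\top$, so that $S_t\prec I$ by Lemma \ref{lem:game}(ii). Suppose that $T_{t-1}^\top T_{t-1}=(I-S_{t-1})^{-1}$, which holds for $t=1$. Then $S_t\prec I$ implies $\|T_{t-1}\delta^t\|<1$, and the Sherman--Morrison formula gives $T_t^\top T_t=(I-S_t)^{-1}$.

The definition of $T_t$ gives $\ip{T_tv}{d^t}=0$ for all $v$. Since $e^t\perp d^1,\dots,d^{t-1}$, induction shows that the range of $T_t$ is orthogonal to $d^1,\dots,d^t$. Hence $d^1,\dots,d^{N+1}$ are orthonormal. In particular the $x^t$ are linearly independent, $g$ is well defined, and $\|x^t\|^2=t\le R^2$. The component of $T_tv$ in $\R^r$ is $v$, so the component of $x^t$ in $\R^r$ is $\Lambda^{-1/2}a^t$.

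\emph{The answers are correct for $g$.} Fix $t\le N$. The vectors $e^i$ with $i\ge t$ are orthogonal to $q^t$. So for $i\ge t$,
\[
\ip{q^t}{d^i}=\ip{q^t}{T_{t-1}\delta^i}=\tau_t\ip{p^t}{a^i-a^{i-1}} .
\]
The point $\prox_{\tau_tg}(q^t)$ minimizes $\varphi(x)+\frac12\|x\|^2$, where $\varphi(x)=\tau_tg(x)-\ip{q^t}{x}$ is affine on $\dom g$. For $t'>t$, the last display and Lemma \ref{lem:game}(i) give
\[
\varphi(x^{t'})-\varphi(x^t)=\tau_t\big(\ell_t(p^t)-\ell_{t'}(p^t)\big)\ge0 .
\]
Write a point $x\in\dom g$ as a convex combination of the vertices, and move the weights of all $x^{t'}$ with $t'>t$ to $x^t$. This does not increase $\varphi$. It does not increase $\|x\|$ either, because it only deletes the components of $x$ along $d^{t+1},\dots,d^{N+1}$. Hence the unique minimizer lies in $\dom g_t$, where $g=g_t$. Thus the method, run on $g$, receives exactly our answers and outputs $\hat x$.

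\emph{The error.} If $\hat x\notin\dom g$, then $F(\hat x)=+\infty$. Otherwise the weight of $x^{N+1}$ in $\hat x$ is zero, because $e^{N+1}$ is orthogonal to $\hat x,x^1,\dots,x^N$ while $\ip{e^{N+1}}{x^{N+1}}=\nu_{N+1}>0$. Then $F(\hat x)\ge\frac12\|a\|^2+c$ for a convex combination $(a,c)$ of $(a^1,c_1),\dots,(a^N,c_N)$. On the other hand,
\[
F^*\le F(x^{N+1})\le\tfrac12\|a^{N+1}\|^2+\tfrac12\lambda_{n-2N-1}R^2+c_{N+1}.
\]
Lemma \ref{lem:game}(iii) now gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We have $N\ge1$, since no single point lies in the domain of every admissible $g$. If $A=0$, then $\Gamma=0$. If $n_0<2N+2$, then $N\ge n_0/3$.

In the remaining case $\lambda_{n-2N-1}\le\eps/R^2$, and by continuity there is a $\beta$ with $\HH(\beta)=3N$. Theorem \ref{thm:lower} gives $\eps\ge\beta R^2/(900N^2)-\eps/2$. Thus $R\sqrt{\beta/\eps}\le37N$, and $\Gamma\le40N$.
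\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined, up to absolute constants, the deterministic worst-case number of proximal steps for problem \eqref{eq:prob}, for every matrix with $n_0\ge\Gamma$. It is given by the spectral quantity \eqref{eq:gamma}, and it is attained by a method that sees the matrix only through products. In this sense the aim of \cite{GY} can be reached: with the BFGS update and cutting planes, giving up exact linear solves costs only a constant factor.

CUT-BFGS is not of the form \eqref{eq:admm}, and we make no claim that the method of \cite{GY} attains the same bound. Our method stores its whole history, has large constants, and has not been tested numerically. The lower bound concerns the worst $g$, so a particular regularizer such as the $\ell_1$ norm may be easier. We leave open whether $O(1+\Gamma)$ can be achieved with limited memory, and whether the lower bound holds for randomized methods.

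\appendix
\section{Gaussian measure of a polyhedron with a deep point}\label{app}

We need two standard facts. First, if $S=-S$ is measurable and $\xi\sim\mathcal N(0,I)$, then for $\theta>0$,
\begin{equation}\label{eq:shift}
\Pr(v+\theta\xi\in S)\ge e^{-\|v\|^2/(2\theta^2)}\Pr(\theta\xi\in S).
\end{equation}
This follows by averaging the density at $u$ and $-u$ and using $\cosh\ge1$.

Second, \v{S}id\'ak's inequality \cite{Si} states that $\Pr(|X_i|\le1\mbox{ for all }i)\ge\prod_i\Pr(|X_i|\le1)$ for every centered Gaussian vector $(X_i)$. If $X_i$ has variance $t>0$, then
\[
\Pr(|X_i|\le1)\ge1-e^{-1/(2t)}\ge\frac1{1+2t}\ge e^{-2t}.
\]
Hence
\begin{equation}\label{eq:sidak}
\Pr(|X_i|\le1\mbox{ for all }i)\ge\exp\Big(-2\sum_i\operatorname{Var}X_i\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
After the change of variables $u\mapsto(u-w)/\sigma$, which replaces $c_i$ by $\sigma c_i$, we may assume $w=0$ and $\sigma=1$. Then $d_i\ge1$ for all $i$, and $P$ contains the symmetric set
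\[
S=\{u\mid|\ip{c_i}{u}|\le1\mbox{ for all }i\}.
\]

(i) Let $\xi'\sim\mathcal N(0,(I+\Sigma)^{-1})$. Its density is at most $\det(I+\Sigma)^{1/2}$ times that of $\xi$. The variances of the variables $\ip{c_i}{\xi'}$ sum to $D(\Sigma)$. By \eqref{eq:sidak},
\[
\Pr(\xi\in S)\ge e^{-L(\Sigma)/2}\Pr(\xi'\in S)\ge e^{-L(\Sigma)/2-2D(\Sigma)}\ge e^{-3L(\Sigma)} .
\]
Now apply \eqref{eq:shift} with $v=o$ and $\theta=1$.

(ii) Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalues larger than $1$. We write $u_E$ and $u_\perp$ for the components of a vector in $E$ and $E^\perp$. Put $r=\dim E$ and $t=\sum_i\|(c_i)_\perp\|^2$. Then $t$ is the sum of the eigenvalues of $\Sigma$ that are at most $1$. Since $\min\{1,x\}\le2x/(1+x)$ for $x\ge0$,
\begin{equation}\label{eq:rt}
r+t\le2D(\Sigma).
\end{equation}

Let $a=\sigma'/10\in[1/40,1/10]$ and $v=o-o'/10$. Take $Y\sim\mathcal N(o',\sigma'^2I)$ independent of $\xi$, and define
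\[
W=v_\perp+\sqrt{1-a^2}\,\xi_\perp,\qquad X=Y/10+W .
\]
Since $d_i+4\le5d_i$, we have $P'\subset5P$. Thus, if $Y\in P'$ and $2W\in S$, then $X=\frac12(Y/5)+\frac12(2W)$ lies in $P$. Applying \eqref{eq:shift} in $E^\perp$ and then \eqref{eq:sidak}, we get
\begin{equation}\label{eq:low}
\Pr(X\in P)\ge\Pr(Y\in P')\Pr(2W\in S)\ge\Pr(Y\in P')\exp\Big(-\frac{\|v_\perp\|^2}{2(1-a^2)}-8t\Big).
\end{equation}

The two components of $X-o$ are independent. The one in $E^\perp$ is standard Gaussian, and the one in $E$ has distribution $\mathcal N(-v_E,a^2I)$. The ratio of the densities of $X$ and $o+\xi$ is therefore at most
\[
a^{-r}\max_{u\in E}\exp\Big(\frac{\|u\|^2}2-\frac{\|u+v_E\|^2}{2a^2}\Big)=a^{-r}\exp\Big(\frac{\|v_E\|^2}{2(1-a^2)}\Big).
\]
Combining this bound with \eqref{eq:low} gives
\[
V(o,1,P)-V(o',\sigma',P')\le\frac{\|v\|^2}{2(1-a^2)}+r\log40+8t .
\]
The first term is at most $\|o\|^2+\|o'\|^2$, because $\|v\|^2\le1.01(\|o\|^2+\|o'\|^2)$. The other two terms sum to at most $16D(\Sigma)$ by \eqref{eq:rt}.
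\end{proof}

\end{document}
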